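\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\btheta}{\bm{\theta}}

\begin{document}

\title{A short proof of the risk bound for forward gradient descent in the linear regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward gradient descent uses one directional derivative per sample and has been suggested as a model for learning without a backward pass. For linear regression with Gaussian design, $d$ parameters and $k$ samples, Bos and Schmidt-Hieber bounded its mean squared error and deduced the rate $d^2\log(d)/k$. We give a short, self-contained proof of their bound. It rests on one scalar Gaussian moment and on the fact that a convex function lies above its tangents. The argument also gives a smaller constant and admits more learning rates.
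\end{abstract}

\section{Introduction}

Artificial neural networks are trained by sending error signals backwards through their layers. Whether the brain can do anything similar has been debated for decades \cite{Crick,Lillicrap}. This raises the statistical question of how much accuracy is lost by learning rules that work without a backward pass. Forward gradient descent \cite{Baydin,Ren} is such a rule. In each step it draws a random direction and uses only the derivative of the loss along that direction.

Bos and Schmidt-Hieber \cite{BS} studied this question for linear regression with Gaussian design. Their main result, Theorem 3.3 in \cite{BS}, is a nonasymptotic risk bound which leads to the rate $d^2\log(d)/k$. To prove it, they determine how the $d\times d$ second moment matrix of the error evolves, take traces, and estimate the resulting sums and products. Second moment matrices are also the tool in the later analyses of forward gradient descent with repeated sampling under bounded design \cite{DS} and of a related zeroth-order rule \cite{SK}.

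In this note we prove the risk bound from two observations. First, the random direction and the whitened covariate are both standard normal vectors, and the same scalar identity integrates out each of them at the price of a factor $d+2$. This gives a recursive inequality for the risk directly. Second, that recursion is the Euler scheme of a differential equation, and the claimed bound is a convex solution of this equation. An Euler step follows the tangent and therefore stays below the bound. The outcome is Theorem \ref{T:main}, which contains the result of \cite{BS} as Corollary \ref{C:BS}.

The argument owes several ideas to stochastic optimization. The Gaussian moment is classical, see for instance equation (2.18) in \cite{Berahas}. Passing from a second moment bound to a recursion for the risk is standard, and our version of this step is the quadratic case of Lemma 1 in \cite{Stich}. Recursions of this type go back to Chung \cite{Chung}, and comparing them with differential equations is a familiar principle \cite{KY}. Closest to our last step is \cite{Jiang}, where a tangent inequality controls the noise term. We apply the tangent inequality to the entire bound. None of these results is used as a black box.

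Section \ref{S:method} recalls the method. Section \ref{S:results} states the risk bound and compares the available proofs. Section \ref{S:proofs} contains the complete argument.

\textbf{Notation:} Bold letters stand for vectors, $\|\cdot\|_2$ for the Euclidean norm and $\bI_d$ for the identity matrix. A positive definite matrix $\Sigma$ has smallest eigenvalue $\lambda_{\min}(\Sigma)$, largest eigenvalue $\|\Sigma\|_S$, condition number $\kappa(\Sigma):=\|\Sigma\|_S/\lambda_{\min}(\Sigma)$ and symmetric square root $\Sigma^{1/2}$. We write $\mN(0,\Sigma)$ for the centered normal law with covariance $\Sigma$.

\section{Forward gradient descent}\label{S:method}

Let $L_k(\btheta)$ be the loss of a parameter $\btheta\in\R^d$ on the $k$-th training sample. Given a starting value $\btheta_0$ and learning rates $\alpha_k>0$, \emph{(weight-perturbed) forward gradient descent} computes
\begin{equation}\label{Eq:update}
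    \btheta_k=\btheta_{k-1}-\alpha_k\big(\nabla L_k(\btheta_{k-1})^\top\bxi_k\big)\bxi_k,\qquad k=1,2,\ldots,
\end{equation}
where the directions $\bxi_1,\bxi_2,\ldots$ are i.i.d.\ $\mN(0,\bI_d)$. The starting value may be random. As in \cite{BS}, the starting value, the training data and the directions are mutually independent. We number the samples so that step $k$ uses sample $k$.

The scalar in parentheses is a directional derivative, which can be evaluated in the same forward pass as the loss \cite{Baydin}. Since $\E[\bxi_k\bxi_k^\top]=\bI_d$, averaging \eqref{Eq:update} over $\bxi_k$ gives a step of stochastic gradient descent. The cost of the random direction appears in the second moment of the step, which by Lemma \ref{L:moment} below is larger by the factor $d+2$.

\section{Risk bounds in the linear regression model}\label{S:results}

The training samples are i.i.d.\ pairs $(\bX_k,Y_k)\in\R^d\times\R$ with
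\begin{equation}\label{Eq:model}
    Y_k=\bX_k^\top\btheta_\star+\epsilon_k,\qquad \bX_k\sim\mN(0,\Sigma).
\end{equation}
Here $\Sigma$ is positive definite, and $\epsilon_k$ is independent of $\bX_k$ with $\E[\epsilon_k]=0$ and $\E[\epsilon_k^2]=1$. The loss is $L_k(\btheta)=\frac12(Y_k-\bX_k^\top\btheta)^2$. We abbreviate
\[
    \lambda:=\lambda_{\min}(\Sigma),\qquad \kappa:=\kappa(\Sigma),\qquad r_k:=\E\big[\|\btheta_k-\btheta_\star\|_2^2\big].
\]

\begin{Theorem}[Mean squared error]\label{T:main}
Let $a>1$ and $c\geq a\kappa(d+2)^2$. In the model \eqref{Eq:model}, run \eqref{Eq:update} with the learning rates
\[
    \alpha_k=\frac{a}{\lambda(k+c)}.
\]
Then, for all $k\geq0$,
\begin{equation}\label{Eq:main}
    r_k\leq\Big(\frac{1+c}{k+1+c}\Big)^a r_0+\frac{a^2}{a-1}\cdot\frac{\kappa(d+2)^2}{\lambda(k+1+c)}.
\end{equation}
\end{Theorem}

One choice of $c$ gives the theorem of Bos and Schmidt-Hieber, with their learning rates and constants.

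\begin{Corollary}[Theorem 3.3 in \cite{BS}]\label{C:BS}
If $a>2$ and
\[
    \alpha_k=\frac{a\lambda}{k\lambda^2+a\|\Sigma\|_S^2(d+2)^2},
\]
then, for all $k\geq0$,
\begin{equation}\label{Eq:BS}
    r_k\leq\bigg(\frac{1+a\kappa^2(d+2)^2}{k+a\kappa^2(d+2)^2}\bigg)^a r_0+\frac{2ea\kappa(d+2)^2}{\lambda\big(k+a\kappa^2(d+2)^2\big)}.
\end{equation}
\end{Corollary}

Theorem \ref{T:main} is slightly stronger than the corollary. It saves the factor $e$ and includes the range $1<a\leq2$. It also allows the offset $c$, which sets the length of the burn-in phase, to be linear in the condition number.

To read off the rate, take $d\geq8$, $a=\log(d)$ and $c=a\kappa^2(d+2)^2$. For $k\geq e^2(1+c)$, the ratio $q:=(1+c)/(k+c)$ satisfies $q^{a-1}\leq e^{-2(a-1)}\leq e^{-a}=1/d$. The first term in \eqref{Eq:BS} is then at most $(1+c)r_0/(dk)$. If $r_0\lesssim d$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity, it follows that $r_k\lesssim d^2\log(d)/k$ for $k\gtrsim d^2\log(d)$, as found in \cite{BS}.

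We next compare the proofs. The one in \cite{BS} has four stages. It computes a matrix of Gaussian fourth moments entry by entry from Isserlis' formula. It then derives a recursion with seven terms for $\E[(\btheta_k-\btheta_\star)(\btheta_k-\btheta_\star)^\top]$. Trace and eigenvalue estimates turn this into a scalar inequality. Finally, that inequality is unrolled into a sum of products, which is bounded by means of two integral comparisons. In Section \ref{S:proofs}, the first three stages are replaced by Lemma \ref{L:moment} and the displays \eqref{Eq:second} and \eqref{Eq:step}. The fourth is replaced by one differentiation and the line \eqref{Eq:tangent}. The exact formulas for the mean and the second moment matrix in Theorems 3.1 and 3.2 of \cite{BS} are of separate interest, and are neither used nor reproved here.

Another proof can be assembled from general results, once the moment bound \eqref{Eq:second} is available. Lemma 1 of \cite{Stich} then gives the recursion \eqref{Eq:recursion}, and the nonasymptotic Chung lemma, Lemma 2.4(b) in \cite{Jiang}, gives \eqref{Eq:main}. Thus our estimate for the solution of the recursion is known, and the gain in this step lies in its derivation. In \cite{Jiang}, the noise term is first split off by a convexity argument. The remainder is unrolled into a product, the product is bounded by the exponential of a sum, and the sum is compared with an integral. Using the convexity of the entire bound makes the splitting, the product, the sum and the integral unnecessary.

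\section{Proofs}\label{S:proofs}

\subsection{Proof of Theorem \ref{T:main}}

\begin{Lemma}\label{L:moment}
For $\bZ\sim\mN(0,\bI_d)$, $\bu\in\R^d$ and $s\in\R$,
\[
    \E\big[(\bu^\top\bZ+s)^2\|\bZ\|_2^2\big]=(d+2)\|\bu\|_2^2+ds^2.
\]
\end{Lemma}

\begin{proof}
By rotation invariance we may replace $\bu^\top\bZ$ by $\|\bu\|_2Z_1$. Expand the square. The mixed term is odd in $\bZ$ and has mean zero, while $\E[Z_1^2\|\bZ\|_2^2]=3+(d-1)$ and $\E[\|\bZ\|_2^2]=d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
We may assume $r_0<\infty$. Put $M:=\|\Sigma\|_S(d+2)^2$. The condition on $c$ reads $c\geq aM/\lambda$, so that $\lambda\alpha_k\leq M\alpha_k\leq1$.

\medskip
\noindent\emph{One update.} Fix $k\geq1$ and condition on $\bv:=\btheta_{k-1}-\btheta_\star$, which is independent of $(\bX_k,\epsilon_k,\bxi_k)$. Denote the conditional expectation by $\E'$ and drop the index $k$ from $\bX_k,\epsilon_k,\bxi_k$. The gradient is $\bg=(\bv^\top\bX-\epsilon)\bX$, and hence $\E'[(\bg^\top\bxi)\bxi]=\E'[\bg]=\Sigma\bv$.

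Write $\bX=\Sigma^{1/2}\bZ$ with $\bZ\sim\mN(0,\bI_d)$, so that $\|\bX\|_2^2\leq\|\Sigma\|_S\|\bZ\|_2^2$. Applying Lemma \ref{L:moment} first to $\bxi$ given $\bg$, and then to $\bZ$ given $\epsilon$, we get
\begin{equation}\label{Eq:second}
\begin{aligned}
    \E'\big[(\bg^\top\bxi)^2\|\bxi\|_2^2\big]
    &=(d+2)\,\E'\big[\|\bg\|_2^2\big]\\
    &\leq(d+2)\|\Sigma\|_S\,\E'\big[(\bv^\top\Sigma^{1/2}\bZ-\epsilon)^2\|\bZ\|_2^2\big]\\
    &\leq M\big(\bv^\top\Sigma\bv+1\big).
\end{aligned}
\end{equation}
Now expand the squared norm of $\btheta_k-\btheta_\star=\bv-\alpha_k(\bg^\top\bxi)\bxi$ to obtain
\begin{equation}\label{Eq:step}
    \E'\big[\|\btheta_k-\btheta_\star\|_2^2\big]\leq\|\bv\|_2^2-\alpha_k(2-M\alpha_k)\,\bv^\top\Sigma\bv+M\alpha_k^2.
\end{equation}
Since $2-M\alpha_k\geq1$ and $\bv^\top\Sigma\bv\geq\lambda\|\bv\|_2^2$, averaging over $\bv$ gives
\begin{equation}\label{Eq:recursion}
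    r_k\leq(1-\lambda\alpha_k)\,r_{k-1}+M\alpha_k^2.
\end{equation}

\medskip
\noindent\emph{The tangent argument.} The right-hand side of \eqref{Eq:main} equals $B(k+1)$, where
\[
    B(t):=\Big(\frac{1+c}{t+c}\Big)^a r_0+\frac{a^2M}{(a-1)\lambda^2(t+c)},\qquad t>0.
\]
Both summands are convex in $t$, and differentiation shows that
\[
    B'(k)=-\frac{a}{k+c}\,B(k)+\frac{a^2M}{\lambda^2(k+c)^2}=-\lambda\alpha_kB(k)+M\alpha_k^2.
\]
We have $r_0\leq B(1)$. If $r_{k-1}\leq B(k)$, then \eqref{Eq:recursion}, $1-\lambda\alpha_k\geq0$ and the convexity of $B$ imply
\begin{equation}\label{Eq:tangent}
    r_k\leq(1-\lambda\alpha_k)B(k)+M\alpha_k^2=B(k)+B'(k)\leq B(k+1).
\end{equation}
The theorem follows by induction.
\end{proof}

\subsection{Proof of Corollary \ref{C:BS}}

Since $\kappa\geq1$, Theorem \ref{T:main} applies with $c=a\kappa^2(d+2)^2$, and this choice gives the stated learning rates. In \eqref{Eq:main}, use $k+1+c>k+c$ and $a^2/(a-1)<2a<2ea$, which holds for $a>2$. \qed

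\end{document}
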